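# An Optimal Separation of the Expressive Powers of OOMs and Weighted Grammars

Claude

*Autonomous unpublished manuscript*

## Executive Summary

Observable Operator Models (*OOM*) compute the probability of a word with matrices whose entries may be negative. Weighted Context Free Grammars (*WCFG*) use positive weights and recursion. Djolonga (2011) showed that *OOM*s and unambiguous *WCFG*s are incomparable. His theorem concerns exact equality on infinitely many words, so it leaves open whether a small grammar can imitate an *OOM* on the words of a given length.

I show that the cost of such an imitation can be essentially as large as for an arbitrary table of probabilities. For every $\eta>0$ there is one explicit *OOM* over two letters with the following property. Any grammar with binary rules, ambiguous or not, that matches it within a factor $2^n$ on the words of a large length $n$ has at least $2^{(1/3-\eta)n}$ non-terminals. Any hidden Markov model that does so has at least $2^{(1/2-\eta)n}$ states. Both constants, $1/3$ and $1/2$, are optimal. A second theorem shows that an exponential gap already occurs for an *OOM* of dimension six.

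## Contents

1. Description
2. Theoretical Setting
3. A Fixed OOM Can Require Almost Maximal Grammars
4. Six Dimensions Suffice for an Exponential Gap
5. A Fixed Grammar Can Require Maximal OOMs
6. Conclusion and Future Work

## 1 Description

*OOM*s extend hidden Markov models (*HMM*) by dropping the requirement that the parameters be non-negative. The extension is proper, as the probability clock of Jaeger (2000) shows. Djolonga (2011) proved that a damped clock is not generated by any unambiguous *WCFG*, and that some unambiguous grammar is not an *OOM*. He asked about ambiguous grammars. I regard that qualitative question as settled by Banderier and Drmota (2015), whose asymptotics for positive algebraic systems exclude the aperiodic oscillation of the clock. Quantitatively, however, the clock is easy: $O(n)$ rules reproduce it exactly up to length $n$.

The closest quantitative results come from algebraic complexity. Hrubeš and Yehudayoff (2013) separated formulas exponentially from monotone non-commutative circuits, which correspond to *WCFG*s for one word length. Cavalar et al. (2025) proved a monotone lower bound of $2^{\Omega(n)}$ for polynomials with depth-three circuits of size $O(n^3)$. Glasser et al. (2019) found unbounded gaps between signed and non-negative tensor trains. For $N\times N$ matrices, rank three is compatible with non-negative rank $\Omega(\sqrt N)$ (Fiorini et al., 2012), and rank $N^{o(1)}$ with non-negative rank $N^{1-o(1)}$ (Kwan et al., 2022). These results allow the signed model to be chosen anew for every size.

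Here the signed model is a single *OOM*, with a fixed alphabet and the same operators at every position and length. The positive model may be designed for one length $n$, and its log-weight may be wrong by one bit per symbol. The main result, Theorem 3.4, gives the following bounds.

| Resource | Needed for one fixed *OOM* | Enough for every non-negative function on $\{0,1\}^n$ |
|---|---|---|
| Non-terminals of a binary *WCFG* | $2^{(1/3-\eta)n}$ | $O(2^{n/3})$ |
| States of a positive automaton | $2^{(1/2-\eta)n}$ | $O(2^{n/2})$ |
| Size of an arbitrary *WCFG* | $2^{(1/2-\eta)n}$ | $O(2^n)$ |

Several ingredients are borrowed. Covering a positive computation by products is standard (Nisan, 1991; Hrubeš and Yehudayoff, 2013), and is a weighted relative of the interchange lemma (Ogden et al., 1985). Kwan et al. (2022) use products of squared, shifted inner products. Comparing near-incidences at two scales goes back to Roth (1972) and was developed by Cohen et al. (2023). The main new step is to combine many inner products with rapidly decreasing exponents. This leads to an entropy recurrence that is asymptotically sharp wherever the grammar splits the word.

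Section 2 sets up the models and tools. Sections 3 and 4 prove the two new separations, Section 5 records the opposite direction, and Section 6 lists what remains open.

## 2 Theoretical Setting

Logarithms are binary, $H$ denotes Shannon entropy, and $\mathrm e(\theta)=e^{2\pi i\theta}$.

### 2.1 Word Functions and OOMs

A *probabilistic word function* is a map $p:\Sigma^*\to[0,1]$ with total sum one.

**Definition 2.1** (Approximation)**.** *A function $g$ is a $K$-approximation of $p$ at length $n$ if $p(w)/K\le g(w)\le Kp(w)$ for all $w\in\Sigma^n$.*

A *sequential system* of dimension $d$ consists of a row vector $\sigma$, real $d\times d$ matrices $\tau_a$ and a column vector $\omega$. It computes $w_1\cdots w_n\mapsto\sigma\tau_{w_n}\cdots\tau_{w_1}\omega$. Direct sums and Kronecker products show that such functions are closed under linear combinations and pointwise products.

An *OOM* is a sequential system whose function $F$ is non-negative and satisfies $F(\varepsilon)=1$ and $F(w)=\sum_aF(wa)$. It *represents* $p$ if it has an additional stop symbol $\#$ with $F(w\#)=p(w)$ for all $w\in\Sigma^*$. The following conversion is standard.

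**Lemma 2.1.** *Suppose a sequential system computes a probabilistic word function $p$, and $T=\sum_a\tau_a$ has spectral radius below one. Then an OOM of the same dimension represents $p$.*

*Proof.* Put $\tau_\#=\omega\sigma$ and replace $\sigma$ by $\sigma'=\sigma(I-T)^{-1}$. Then $\sigma'\omega=1$ and $\sigma'(T+\tau_\#)=\sigma'$. The value on $u_1\#\cdots u_r\#u$ is $p(u_1)\cdots p(u_r)\sum_vp(uv)\ge0$. In particular, the value on $w\#$ is $p(w)$. □

### 2.2 Weighted Grammars and Positive Automata

A *WCFG* is a context free grammar with a positive weight on each rule. The weight of a derivation tree is the product of its rule weights, and the weight of a word is the sum over its trees. The *size* of a grammar is the sum of $1+|\alpha|$ over its rules $A\to\alpha$.

A grammar is *binary* if $|\alpha|\le2$ for every rule. Ambiguity, empty rules and unit rules are allowed. Splitting long rules turns a grammar of size $s$ into an equivalent binary grammar with at most $s$ rules.

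A *positive automaton* is a sequential system with non-negative entries, and its *states* are its coordinates. *HMM*s are a special case.

**Lemma 2.2** (Tables)**.** *Every $g:\{0,1\}^n\to\mathbb R^{\ge0}$ is computed by a positive automaton with $O(2^{n/2})$ states, and by a binary WCFG with $O(2^{n/3})$ non-terminals and size $O(2^n)$.*

*Proof.* The automaton memorizes a prefix $u$ of length $\lfloor n/2\rfloor$. On the next letter $a$ it guesses the remaining suffix $v$, with weight $g(uav)$, and then verifies the guess.

The grammar has a non-terminal $A_u$ for every word $u$ of length at most $\lceil n/3\rceil$, which derives only $u$, with weight one. Split each word as $uvz$, with three fixed lengths that are at most $\lceil n/3\rceil$. Add the rules $S\to A_uB_u$ of weight one and $B_u\to A_vA_z$ of weight $g(uvz)$, omitting those of weight zero. □

### 2.3 Products and Boxes

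Consider a partition of the positions $\{1,\dots,n\}$ into two or three parts. A *product* is a function on $\Sigma^n$ obtained by multiplying non-negative factors, one for each part, each depending only on the letters in its part. A *box* is a set of words whose indicator is a product.

**Definition 2.2** (Cover)**.** *Products $g_1,\dots,g_N$, each with its own partition, cover $g$ if $\max_tg_t\le g\le\sum_tg_t$ on $\Sigma^n$.*

**Lemma 2.3.** *Let $n\ge6$, and let $g$ be finite on $\Sigma^n$.*

1. *If a positive automaton with $r$ states computes $g$, then $r$ products cover $g$. Their parts are the first $\lfloor n/2\rfloor$ positions and the rest.*
2. *If a binary WCFG with $r$ non-terminals computes $g$, then at most $n^2r$ products cover $g$. Their parts are an interval and its complement, both of size at most $2n/3$.*
3. *If a binary WCFG with $r$ rules computes $g$, then at most $n^3r$ products cover $g$. Their parts are two adjacent intervals and the rest, all of size at most $n/2$.*

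*Proof.* For (1), sum over the state reached after $\lfloor n/2\rfloor$ letters.

The *span* of a node of a derivation tree is the interval of positions below it. Call a node *branching* if it has two children with non-empty spans. A tree has at most one branching node with any given span. Walk down from the root, always choosing a child with a longest span.

For (2), the first span of size at most $2n/3$ on this walk has size above $n/3$, and the last node with that span is branching. For a non-terminal $A$ and an interval $I$ of such a size, let $g_{A,I}(w)$ be the total weight of the trees of $w$ that have a branching node labelled $A$ with span $I$. Then $g_{A,I}\le g\le\sum_{A,I}g_{A,I}$. Cutting the tree at this unique node writes $g_{A,I}$ as an outside weight times an inside weight.

For (3), the last node on the walk with a span larger than $n/2$ is branching, and both its children have spans of size at most $n/2$. Classify the trees by the rule at this node and the two child spans. The weight of a class is the rule weight times an outside weight and two inside weights.

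Discard the products that vanish identically. The factors of the others are finite because $g$ is finite. □

**Lemma 2.4** (Box Lemma)**.** *Let $g$ be a $K$-approximation of $f$ at length $n$, covered by $N$ products. Let $\mathcal T\subseteq\Sigma^n$ be non-empty, with $f\ge\varphi>0$ on $\mathcal T$. Put $\Gamma=K^2N\max_{\Sigma^n}f/\varphi$. Then $\mathcal T$ lies in a union of at most $N(1+\log\Gamma)^3$ boxes on which*
$$f\ge\frac{\varphi}{8K^2N}.$$
*Each box has the partition of one of the products.*

*Proof.* The sets $\mathcal T_t=\{w\in\mathcal T:g_t(w)\ge\varphi/(KN)\}$ exhaust $\mathcal T$. Let $a$ be a factor of $g_t$ and let $w,w'\in\mathcal T_t$. Form $w''$ from $w'$ by copying from $w$ the part on which $a$ depends. Then
$$a(w)/a(w')=g_t(w'')/g_t(w')\le\Gamma.$$
So the values of $a$ on $\mathcal T_t$ lie in at most $1+\log\Gamma$ intervals of the form $[u,2u)$.

Split $\mathcal T_t$ according to these intervals, for all factors at once. For each class, take the box formed by its projections to the parts. On this box $g_t\ge\varphi/(8KN)$, and $f\ge g_t/K$. □

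### 2.4 A Gap Lemma for Inner Products

I use the large sieve inequality (Montgomery and Vaughan, 1973). If real numbers $\alpha_j$ are pairwise at distance at least $\delta$ modulo one, then for all complex $a_v$,
$$\sum_j\Big|\sum_{v=0}^{M-1}a_v\mathrm e(\alpha_jv)\Big|^2\le(M+\delta^{-1})\sum_v|a_v|^2.$$

**Lemma 2.5** (Gap Lemma)**.** *Let $s,R,h$ be positive integers, $k=2s$, $M=Rh$ and $c\in\mathbb Z$. Let $X,Y$ be jointly distributed vectors in $\{0,\dots,M-1\}^k$ such that*

- *$c-\langle X,Y\rangle=M$ with probability one;*
- *$|c-\langle x,y\rangle|>3sh$ for every $x$ in the support of $X$ and every $y$ in the support of $Y$.*

*Then*
$$2H(X,Y)-H(X)-H(Y)\le2\log\Lambda,\qquad\text{where }\Lambda=kh(38MR^2)^s.$$

*Proof.* Let $D(z)=1+z+\dots+z^{h-1}$, and let $Q$ be the Taylor polynomial of order $s-1$ of $z^R$ at $z=1$. Define
$$W(z)=\big(z^M-Q(z^h)\big)D(z)^k=\sum_{t\in\mathbb Z}W_tz^t.$$
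The coefficients of $D^k$ are non-negative and sum to $h^k$. One of them, of index $0\le d<kh$, is therefore at least $h^k/(kh)$.

The polynomial $Q(z^h)D(z)^k$ has degree below $3sh$. For $x,y$ in the two supports, the index $c-\langle x,y\rangle+d$ is negative or exceeds $3sh$. The coefficient of $W$ with this index is thus non-negative. It is at least $h^k/(kh)$ when $c-\langle x,y\rangle=M$.

Write $a(x)=\sqrt{\Pr[X=x]}$ and $b(y)=\sqrt{\Pr[Y=y]}$, and let $G$ be the support of $(X,Y)$. We obtain
$$\frac{h^k}{kh}\sum_{(x,y)\in G}a(x)b(y)\le\sum_{x,y}a(x)b(y)W_{c-\langle x,y\rangle+d}\le\int_{-1/2}^{1/2}|W(\mathrm e(\theta))|\,\kappa(\theta)^k\,d\theta.\tag{1}$$
Here $\kappa(\theta)$ is the operator norm of the matrix $(\mathrm e(\theta uv))_{0\le u,v<M}$. The last step is Fourier inversion. It uses that $a,b$ are unit vectors and that $(\mathrm e(\theta\langle x,y\rangle))_{x,y}$ is the $k$-th Kronecker power of this matrix.

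Let $\theta\ne0$ and put $\xi=h|\theta|$. Split the rows into at most $2M|\theta|+1$ groups of at most $\lfloor1/|\theta|\rfloor$ consecutive rows. Within a group the points $\theta u$ are $|\theta|$-separated modulo one. The large sieve gives
$$\kappa(\theta)^2\le(2M|\theta|+1)(M+1/|\theta|)\le6MR\max(\xi,1/\xi).$$

Taylor's formula along the segment from $1$ to $z$ gives $|z^R-Q(z)|\le R^s|z-1|^s$ for $|z|\le1$. Moreover,
$$|\mathrm e(h\theta)-1|\le\min(2\pi\xi,2),\qquad|D(\mathrm e(\theta))|\le h\min(1,1/(2\xi)).$$
Treating $\xi\le1$ and $\xi\ge1$ separately, we get
$$|W(\mathrm e(\theta))|\le h^k\big(2\pi R\min(\xi,1/\xi)\big)^s.$$
The integrand in (1) is therefore at most $h^k(12\pi MR^2)^s$, so $\sum_Ga(x)b(y)\le\Lambda$.

Finally, let $\pi_{XY}$ be the joint distribution. Jensen's inequality gives
$$\log\Lambda\ge\log\mathbb E\,\frac{a(X)b(Y)}{\pi_{XY}(X,Y)}\ge H(X,Y)-\tfrac12H(X)-\tfrac12H(Y).\qquad\square$$

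## 3 A Fixed OOM Can Require Almost Maximal Grammars

I first define the language and a large set of test words on which it is constant. I then show that a box on which the language never falls far below this constant contains few test words.

### 3.1 The Language

Fix an integer $q\ge2$, and put $s=q^2$, $k=2q^2$ and $E=100q^4$.

Divide a binary word into *frames* of $q+1$ letters, the last of which may be incomplete. The first letter of a frame is its *flag*, and the others are *data bits*. For $r\ge1$, let $z_r(w)$ be the integer written in binary by the data bits that are preceded by exactly $r$ flags equal to $1$. If there are no such bits, $z_r(w)=0$.

Group the first $qk$ of these integers, in order, into vectors $x_1,\dots,x_q\in\mathbb Z^k$. Name the next $\binom q2$ integers $c_{ij}=c_{ji}$, for $1\le i<j\le q$.

**Definition 3.1** (Inner Product Language)**.**
$$f_q(w)=1+\prod_{1\le i<j\le q}\big(c_{ij}-\langle x_i,x_j\rangle\big)^{e_{ij}},\qquad e_{ij}=E^{2q-i-j}.$$

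All exponents are even, so $f_q\ge1$.

**Theorem 3.1.** *There are positive rationals $\lambda,Z$ such that $p_q(w)=\lambda^{|w|}f_q(w)/Z$ is a probabilistic word function represented by an OOM with rational entries.*

*Proof.* A finite control can track the position modulo $q+1$ and the number of flags equal to $1$, capped at $r+1$. For each control state and letter $a$, the pair $(1,z_r)$ either stays unchanged or becomes $(1,2z_r+a)$. Both updates are linear. With two coordinates per control state, a sequential system with integer entries computes $z_r$.

The same then holds for $f_q$, which is a polynomial in finitely many $z_r$. Choose a rational $\lambda>0$ such that $\lambda(\tau_0+\tau_1)$ has spectral radius below one. Then
$$Z=\sum_w\lambda^{|w|}f_q(w)=\sigma\big(I-\lambda(\tau_0+\tau_1)\big)^{-1}\omega$$
is a positive rational, and Lemma 2.1 applies. □

### 3.2 Test Words

From now on $n$ is sufficiently large in terms of $q$. Put
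$$n_q=(q+1)\Big(qk+3\tbinom q2\Big),\quad m=\lfloor n/n_q\rfloor,\quad R=2^m,\quad M=R^q,\quad h=M/R,\quad b=k\log M.$$
Since $n_q\le4q^4$, we have $n\le8q^4m$.

Given $x_1,\dots,x_q\in\{0,\dots,M-1\}^k$, set $c_{ij}=\langle x_i,x_j\rangle+M$, which is below $M^3$. Write each coordinate in $m$ frames and each $c_{ij}$ in $3m$ frames. The first flag of every number is $1$ and its other flags are $0$. Fill up to length $n$ with ones.

The word consists of $q$ *blocks*, which encode $x_1,\dots,x_q$, followed by a *tail*. Every block has length $L=(q+1)km=(1+1/q)b$. As $3\binom q2\le3k/4$,
$$qL\le n\le(q+1)L.\tag{2}$$

There are $2^{qb}$ such words and at most $M^k=2^b$ tails. Fix a most frequent tail, and let $\mathcal T$ be the set of these words that have it. Then
$$\log|\mathcal T|\ge(q-1)b.\tag{3}$$
The $c_{ij}$ are now constants. On $\mathcal T$ every difference $c_{ij}-\langle x_i,x_j\rangle$ equals $M$, so $f_q$ has the constant value $\varphi=1+M^{\sum e_{ij}}$.

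Let $P\subseteq\{1,\dots,q\}$ have complement $\bar P$. The *$P$-hybrid* of $w,w'\in\mathcal T$ takes the blocks in $P$ from $w$ and everything else from $w'$.

**Definition 3.2** (Interchangeable Set)**.** *A set $U\subseteq\mathcal T$ is $P$-interchangeable if $f_q\ge2^{-4n}\varphi$ on all $P$-hybrids of its elements.*

**Lemma 3.2.** *Let $U$ be $P$-interchangeable, and let $w,w'\in U$ agree on a set $D$ of blocks. If $i=\min(P\setminus D)$ and $j=\min(\bar P\setminus D)$ exist, then*
$$|c_{ij}-\langle x_i(w),x_j(w')\rangle|>3sh.$$

*Proof.* The hybrid $w''$ agrees with $w$ on $P\cup D$ and with $w'$ on $\bar P\cup D$. So its difference for a pair of blocks equals $M$, unless the pair consists of some $i'\in P\setminus D$ and some $j'\in\bar P\setminus D$.

Every such pair other than $(i,j)$ has $i'+j'>i+j$. Its exponent is therefore at most $e/E$, where $e=e_{ij}\ge E$. Its difference has absolute value at most $M^3$.

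Suppose that the claim fails. There are at most $q^2/2$ pairs, and $3s\le R^{1/4}$ for large $n$. Hence
$$\frac{f_q(w'')-1}{\varphi-1}\le\Big(\frac{3s}R\Big)^e(M^2)^{q^2e/(2E)}\le R^{-3e/4}R^{q^3e/E}\le R^{-E/2}.$$
Since $\varphi\ge R^E$, this gives
$$f_q(w'')/\varphi\le2R^{-E/2}=2^{1-50q^4m}<2^{-4n},$$
which contradicts interchangeability. □

Put $\beta=(1+3/q)b$. For our parameters, the constant of the Gap Lemma satisfies
$$2\log\Lambda=b+2km+2(q-1)m+O_q(1)\le\beta,\tag{4}$$
because $km=b/q$ and $2qm=b/q^2$.

**Lemma 3.3** (Entropy Bound)**.** *Let $X_1,\dots,X_q$ be the vectors encoded by a random word of a $P$-interchangeable set. Let $C$ be a set of blocks, and let $I$ and $J$ be initial segments of $P\setminus C$ and $\bar P\setminus C$, respectively. Then*
$$H(X_I,X_J\mid X_C)\le\beta\big(\max(|I|,|J|)+\tfrac12\sqrt q\big).$$

*Proof.* Let $I_u$ and $J_v$ consist of the first $u$ elements of $I$ and the first $v$ elements of $J$. Define $F(u,v)=H(X_{I_u},X_{J_v}\mid X_C)$.

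For $u,v\ge1$, put $D=C\cup I_{u-1}\cup J_{v-1}$, $i=\max I_u$ and $j=\max J_v$. Conditional on any value of $X_D$, Lemma 3.2 shows that $(X_i,X_j)$ satisfies the hypotheses of the Gap Lemma. Averaging over these values and using (4),
$$2H(X_i,X_j\mid X_D)-H(X_i\mid X_D)-H(X_j\mid X_D)\le\beta.$$
By the chain rule, this says that
$$F(u,v)\le\tfrac12\big(\beta+F(u-1,v)+F(u,v-1)\big).\tag{5}$$

I claim that
$$F(u,v)\le\frac\beta2\Big(u+v+\sqrt{(u-v)^2+u+v}\Big).$$
This holds if $u=0$ or $v=0$, since a block has entropy at most $b\le\beta$. The induction step follows from (5) and the concavity of the square root, because the two numbers $(u-v\pm1)^2+u+v-1$ have mean $(u-v)^2+u+v$.

The square root is at most $|u-v|+\sqrt q$, which proves the lemma. □

### 3.3 The Main Theorem

**Theorem 3.4.** *For every $\eta>0$ there is a $q$ such that the following holds for all sufficiently large $n$. Let $g$ be any $2^n$-approximation of $p_q$ at length $n$.*

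1. *A positive automaton computing $g$ has at least $2^{(1/2-\eta)n}$ states.*
2. *A binary WCFG computing $g$ has at least $2^{(1/3-\eta)n}$ non-terminals.*
3. *Any WCFG computing $g$ has size at least $2^{(1/2-\eta)n}$.*

*The constants $1/2$ in (1) and $1/3$ in (2) cannot be increased for any probabilistic word function over $\{0,1\}$.*

*Proof.* The last sentence follows from Lemma 2.2. In case (3), first make the grammar binary. In each case take the corresponding cover from Lemma 2.3, and let $N$ be its number of products. Put $\alpha=2/3$ in case (2) and $\alpha=1/2$ otherwise. We bound $N$ from below, and may assume $N\le2^n$.

After multiplication by $Z\lambda^{-n}$, the function $g$ is a $2^n$-approximation of $f_q$. Also $f_q\le2^{O_q(n)}$ on $\{0,1\}^n$. By the Box Lemma, $\mathcal T$ lies in $O_q(n^3N)$ boxes on which $f_q\ge2^{-4n}\varphi$.

Fix one box. At most three blocks are not contained in a single part of its partition. Call the set of these blocks $C_0$. Split the test words in the box into at most $2^{3b}$ classes according to their contents on $C_0$, and let $U$ be a non-empty class.

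Let $P_r$ be the set of blocks contained in part $r$. The words of $U$ agree on $C_0$ and on the tail, so their $P_r$-hybrids lie in the box. Thus $U$ is $P_r$-interchangeable for every $r$. I claim that
$$\log|U|\le\beta(\alpha q+1+\sqrt q).\tag{6}$$
For a uniformly random word of $U$, the left side equals $H(X_1,\dots,X_q\mid X_{C_0})$.

(i) *Two parts.* Each part has at most $\alpha n+1$ positions, so inequality (2) gives $|P_0|,|P_1|\le\alpha q+1$. Lemma 3.3 with $C=C_0$, $P=I=P_0$ and $J=P_1$ proves (6).

(ii) *Three parts.* Let $P_1$ belong to the left interval, $P_2$ to the right interval, and $P_0$ to the rest. Write $a_r=|P_r|$ and $\mu=\lceil q/2\rceil$. Inequality (2) gives $a_r\le\mu$, and clearly $a_0+a_1+a_2\le2\mu$. Put
$$t=\max(0,a_0+a_1-\mu)\le\min(a_0,a_1).$$

Let $I$ be the first $t$ blocks of $P_0$, and $J$ the first $t$ blocks of $P_1\cup P_2$. Then $J\subseteq P_1$. Apply Lemma 3.3 to $I,J$ with $P=P_0$ and $C=C_0$. Apply it again to all remaining blocks, with $P=P_2$ and $C=C_0\cup I\cup J$. The chain rule gives
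$$\log|U|\le\beta\big(t+\max(a_2,\ a_0+a_1-2t)+\sqrt q\big)\le\beta(\mu+\sqrt q).$$
This proves (6) in the second case too.

Counting the test words with inequalities (3) and (6), we find
$$(q-1)b\le\log N+O_q(\log n)+3b+(1+3/q)b\,(\alpha q+1+\sqrt q).$$
Inequality (2) gives $qb\le n\le(1+1/q)^2qb$. Therefore
$$\log N\ge\big(1-\alpha-O(q^{-1/2})\big)n-O_q(\log n),$$
where the constant in $O(q^{-1/2})$ is absolute. In each case the resource in question is at least $N/n^3$. Taking $q$ large in terms of $\eta$, and then $n$ large, finishes the proof. □

**Corollary.** *Some OOM assigns a positive probability $p(w)$ to every binary word, while the weight function $g$ of every WCFG satisfies*
$$\max_{w\in\{0,1\}^n}|\log g(w)-\log p(w)|>n$$
*for all sufficiently large $n$. In particular, $\mathsf{OOM}\not\subset\mathsf{WCFG}$.*

## 4 Six Dimensions Suffice for an Exponential Gap

The dimension of $p_q$ is constant but very large. If the optimal exponent is not required, it is enough to let a probability clock rotate around three axes and to square its reading.

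**Definition 4.1** (Spherical Clock)**.** *Let $\Sigma$ have six letters. Let $\rho_a$, for $a\in\Sigma$, be the rotations of $\mathbb R^3$ by $\pm\arccos(-3/5)$ around the coordinate axes. With $v=(1,0,0)^\top$, define*
$$t(w)=v^\top\rho_{w_n}\cdots\rho_{w_1}v,\qquad p(w)=12^{-|w|}t(w)^2/Z,$$
*where $Z$ is the normalizing constant.*

The operators $X\mapsto\rho_aX\rho_a^\top/12$ on symmetric $3\times3$ matrices compute $p$, with initial state $vv^\top$ and evaluation $X\mapsto X_{11}/Z$. Their sum has norm at most $1/2$. By Lemma 2.1, a six-dimensional *OOM* represents $p$. Each $5\rho_a$ is an integer matrix congruent to the identity modulo two. Hence $5^{|w|}t(w)$ is odd, and $p$ is positive everywhere.

I use the theorem of Lubotzky et al. (1986, 1987) that averaging over these six rotations has norm at most $\sqrt5/3$ on the functions of mean zero in $L^2(S^2)$. The sphere carries its normalized surface measure.

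**Theorem 4.1.** *Let $n$ be sufficiently large, and let $g$ be a $2^{n/200}$-approximation of the spherical clock at length $n$. Any cover of $g$ by products with two parts, each of size at least $n/3$, has more than $n^22^{n/60}$ members.*

*Proof.* Let $P_\ell$ be the Legendre polynomials. For $0<\delta\le1$ and $r=e^{-\delta}$, the Poisson kernel is
$$\Pi_\delta(u)=\sum_{\ell\ge0}(2\ell+1)r^\ell P_\ell(u)=\frac{1-r^2}{(1-2ru+r^2)^{3/2}}>0.$$
Average it over a great circle. By the addition theorem,
$$\Phi_\delta(t):=\frac1{2\pi}\int_{-\pi}^\pi\Pi_\delta\big(\sqrt{1-t^2}\cos\psi\big)\,d\psi=\sum_{\ell\ge0}(2\ell+1)e^{-\delta\ell}P_\ell(0)P_\ell(t).$$
In this integral $1-2ru+r^2\asymp\delta^2+t^2+\psi^2$, where $\asymp$ hides absolute constants. Integration gives
$$\Phi_\delta(t)\asymp\frac{\delta}{\delta^2+t^2}.\tag{7}$$

Set $\delta=2^{-0.04n}$, $\delta'=2^{-0.07n}$ and $m=\lfloor n/6\rfloor$. Expectations below refer to a uniformly random $w\in\Sigma^n$.

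(i) *Equidistribution.* Fix a partition as in the theorem. Take the shortest prefix that contains $m$ positions of one part. The other part has at least $m$ positions after this prefix, and we select $m$ of them. Condition on all letters outside these $2m$ positions.

Then $t(w)=\langle x,y\rangle$ for independent random points $x,y\in S^2$, one for each part. Each point arises from $v$ by fixed rotations and $m$ independent random generators. Let $\mu,\nu$ be their laws.

For a measure $\gamma$ on $S^2$, let $\gamma_\ell=(2\ell+1)\int P_\ell(\langle x,\cdot\rangle)\,d\gamma(x)$ be its harmonic component of degree $\ell$. Then
$$\langle\gamma_\ell,\gamma'_\ell\rangle=(2\ell+1)\iint P_\ell(\langle x,y\rangle)\,d\gamma(x)\,d\gamma'(y).$$
A point mass has $\|\gamma_\ell\|^2=2\ell+1$, and fixed rotations preserve these norms. The spectral bound therefore gives
$$\|\mu_\ell\|^2,\ \|\nu_\ell\|^2\le(2\ell+1)(5/9)^m\qquad(\ell\ge1).$$
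As $\log(9/5)>0.84$, we have $(5/9)^m=o(\delta'^2)$. It follows that
$$\sum_\ell e^{-\delta'\ell}\|\mu_\ell\|^2\le2,\qquad\sum_\ell e^{-\delta'\ell}\|\nu_\ell\|^2\le2.\tag{8}$$
The same estimate, averaged over the conditioned letters, gives
$$\mathbb E\,\Phi_\zeta(t(w))=1+o(1)\quad\text{uniformly for }\delta'\le\zeta\le1.\tag{9}$$

(ii) *A box cannot distinguish the two scales.* Under the same conditioning, restricting to a box $B$ with this partition replaces $\mu,\nu$ by measures $0\le\mu'\le\mu$ and $0\le\nu'\le\nu$. The bounds (8) persist, because
$$\sum_\ell e^{-\delta'\ell}\|\gamma_\ell\|^2=\iint\Pi_{\delta'}(\langle x,y\rangle)\,d\gamma(x)\,d\gamma(y)$$
is monotone in $\gamma\ge0$. Since $|P_\ell(0)|\le\ell^{-1/2}$ for $\ell\ge1$,
$$\big|P_\ell(0)(e^{-\delta\ell}-e^{-\delta'\ell})\big|\le\ell^{-1/2}\min(1,\delta\ell)\,e^{-\delta'\ell}\le\sqrt\delta\,e^{-\delta'\ell}.$$
For $\ell=0$ the left side vanishes. The Cauchy–Schwarz inequality, followed by averaging over the conditioned letters, yields
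$$\big|\mathbb E\big[1_B\,(\Phi_\delta-\Phi_{\delta'})(t(w))\big]\big|\le2\sqrt\delta.\tag{10}$$

(iii) *Counting.* Let $\mathcal T=\{w:|t(w)|\ge\delta/n\}$. Outside $\mathcal T$, estimate (7) gives $\Phi_\delta=O(1/n)\,\Phi_{\delta/n}$. By (9),
$$\mathbb E[1_{\mathcal T}\Phi_\delta]=1-o(1).$$

Suppose that $N\le n^22^{n/60}$ products cover $g$, and put $K=2^{n/200}$. Rescale $g$ and apply the Box Lemma to $f=t^2$. It places $\mathcal T$ in $O(n^3N)$ boxes on which $t^2\ge\delta^2/(8n^2K^2N)$. On such a box, (7) gives
$$\frac{\Phi_{\delta'}(t)}{\Phi_\delta(t)}=O\Big(\frac{\delta'}\delta\Big(1+\frac{\delta^2}{t^2}\Big)\Big)=O\big(n^4\,2^{(-3/100+1/100+1/60)n}\big)=o(1).$$
So (10) implies $\mathbb E[1_B\Phi_\delta]\le4\sqrt\delta$ for each box. Summing over the boxes gives
$$1-o(1)\le O\big(n^5\,2^{n/60-n/50}\big),$$
which is false for large $n$. □

Lemma 2.3(2) now gives the bound for grammars.

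**Corollary.** *For large $n$, a binary WCFG that $2^{n/200}$-approximates the spherical clock at length $n$ has more than $2^{n/60}$ non-terminals.*

*Remark.* The parts in Theorem 4.1 need not be intervals. A monotone commutative circuit of size $r$ for $\sum_wg(w)\prod_iy_{i,w_i}$ expresses $g$ as a sum of at most $r$ products with two parts of size at least $n/3$ (Raz and Yehudayoff, 2011; see Cavalar et al., 2025, Lemma 2.3). The lower bound therefore holds for these circuits as well.

## 5 A Fixed Grammar Can Require Maximal OOMs

The opposite direction needs only the classical rank argument for palindromes (Nisan, 1991). I include it to complete the comparison and claim no novelty for it.

**Theorem 5.1.** *Consider the unambiguous probabilistic grammar $S\to0S0\mid1S1\mid0\mid1\mid\varepsilon$, with all weights $1/5$. For any finite $K$, an OOM representing a $K$-approximation of it at length $n$ has dimension at least $2^{\lfloor n/2\rfloor}$.*

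*Proof.* Let $g$ be the approximation. Put $z=\varepsilon$ for even $n$ and $z=0$ for odd $n$. The matrix $g(uzv^{\mathrm{rev}})$, indexed by $u,v\in\{0,1\}^{\lfloor n/2\rfloor}$, is diagonal with a positive diagonal. It factors through the state space of the *OOM*, so its rank is at most the dimension. □

## 6 Conclusion and Future Work

The incomparability of *OOM*s and grammars survives unrestricted ambiguity, restriction to one word length, and exponentially large multiplicative errors. Measured by non-terminals or hidden states, fixed *OOM*s come arbitrarily close in the exponent to the hardest functions on $\{0,1\}^n$.

The bounds concern the worst word of each length, and I make no claim about average-case approximation. Two further questions remain. For total grammar size, Theorem 3.4 and Lemma 2.2 leave the best exponent between $1/2$ and $1$. I also do not know whether six is the smallest dimension in which an exponential gap occurs.
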